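# Minimax Regression along a Diffusion Path on a Riemannian Manifold: Exact Risk and a Transition at 1/f Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression when the covariate follows a reversible diffusion on a compact Riemannian manifold of dimension $d$ and the errors form a stationary Gaussian sequence with short or long memory. The path is sampled $n$ times with step $\Delta$, over a time $T=n\Delta$. We determine the minimax integrated squared error for the centred regression function on Sobolev balls of any order $s>0$, uniformly in $n$, in $\Delta$ and over a large class of error spectra. It is the sum of an explicit noise term and of a term that measures the gaps left by the path. When the noise term dominates, we also find the exact asymptotic constant.

The rate jumps at $1/f$ noise, in every dimension. For dense sampling, $d\ge3$ and an error spectrum decaying with exponent $\gamma$, it is $T^{-2s/(2s+d-2\gamma)}$ if $-1<\gamma<1$ and $T^{-2s/(d-2)}$ if $\gamma\ge1$. On a surface it drops from a power of $T$ to an exponential in $-\sqrt T$.

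**Key words:** Nonparametric regression, Riemannian manifolds, Mixing condition, Long memory, Minimax risk, Pinsker constant

## 1. Introduction

Dependent data on a manifold often come from one moving instrument. A tagged animal, a drifting buoy or a scanning telescope records an unknown function along its own trajectory. Successive positions are then close to each other, and successive errors are correlated because the instrument drifts. Map-making for the cosmic microwave background is a well-known example. There, slow noise is removed by filtering and by using the crossings of the scan path, as in Tegmark (1997) and Monelli et al. (2026).

For independent observations, kernel regression on a closed manifold goes back to Pelletier (2006); see Bae and Polonik (2026) for recent results. Nefzi, Khardani and Yao (preprint) study Pelletier's estimator for $\alpha$-mixing covariates and obtain the mean squared error $n^{-4/(4+d)}$ of the independent case. Two features of their framework are our starting point. Their mixing condition concerns the covariates alone, so the role of memory in the errors remains open. They also bound the joint densities of the covariates, and this bound is lost when a trajectory is sampled more and more densely.

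Memory in the errors has mostly been studied for other designs. For a fixed design it changes the minimax rate (Hall and Hart (1990), Wang (1996)). For an independent random design, long memory affects the mean level of the regression function and leaves the rate for its shape unchanged (Efromovich (1999), Yang (2001), Kulik and Raimondo (2009)). Prewhitening improves the variance (Xiao et al. (2003)). For dependent covariates and dependent errors together, Mielniczuk and Wu (2004) give limit laws for the Nadaraya–Watson estimator, and Caron Parte et al. (2026) give risk bounds for penalized least squares. For continuous records, kernel estimators can reach the rate $1/T$ (Bosq (1997)); see Dalalyan and Reiss (2007) for the effect of dimension in density estimation. McErlean and Wu (2026) estimate the coefficients of a manifold-valued diffusion. We know of no minimax theory for regression along a diffusion path with coloured errors, even on the circle.

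This paper gives such a theory. Let $g$ be the spectral density of the errors and $\lambda_k$ the $k$-th eigenvalue of the diffusion. The information that one observation carries about the $k$-th coefficient of the regression function turns out to be the harmonic extension of $1/g$ to the unit disc, evaluated at $e^{-\lambda_k\Delta}$. Theorem 4.1 shows that these numbers and the coverage of the path determine the minimax risk. Theorem 4.2 gives the exact constant. One consequence is that the usual continuous-time rates can be far from optimal. With Ornstein–Uhlenbeck errors on the sphere $S^2$, unweighted series estimators cannot do better than $(\log T)/T$, whereas the minimax risk under dense sampling lies between two exponentials in $-\sqrt T$.

The main difficulty is that a filter which removes slow noise amplifies the rough, unresolved part of the regression function. Lemma 3.1 shows, by a summation by parts based on reversibility, that the resulting error is controlled by the $L^2$ norm of that part alone, uniformly in the sampling step. We combine this with frequency weighting in the manner of Hannan (1963), the multilevel correction of residuals used by Krieg (2019) for noiseless independent samples, and the shrinkage of Pinsker (1980).

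Section 2 describes the model, the estimator and the assumptions. Section 3 states three lemmas, Section 4 the main results, and Section 5 contains the proofs.

## 2. Preliminaries and estimators

### 2.1 Theoretical framework

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\geq 1$. Let $\mu$ be a probability measure on $\mathcal M$ with a smooth positive density $f$. Let $(B_t)$ be the stationary diffusion with generator $\mathcal L=f^{-1}\operatorname{div}(f\operatorname{grad})$. It is reversible for $\mu$, and it is a Brownian motion when $f$ is constant. We observe

$$X_i=B_{i\Delta},\qquad Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

and we put $T=n\Delta$. Writing $d\bar\omega=d\omega/2\pi$ on $[-\pi,\pi]$, the errors have covariance

$$\mathbb E\,\varepsilon_j\varepsilon_{j+l}=\int e^{il\omega}g(\omega)\,d\bar\omega,$$

where $g$ is even and integrable.

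The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\varphi_0=1,\varphi_1,\dots$ be an orthonormal eigenbasis of $-\mathcal L$, with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. For $s,L>0$, the Sobolev ball is

$$\Theta=\Big\{r=\sum_{k\ge0}\theta_k\varphi_k:\ \sum_{k\ge1}\lambda_k^s\theta_k^2\le L^2\Big\}.$$

The level $\theta_0$ is confounded with the slowest part of the noise. As is usual with long memory, we estimate the shape $r^\circ=r-\theta_0$. The minimax risk, over all estimators, is

$$R=\inf_{\hat r}\sup_{r\in\Theta}\mathbb E\|\hat r-r^\circ\|^2 .$$

For $k\geq1$ put $\rho_k=e^{-\lambda_k\Delta}$. The spectral density of the sequence $\varphi_k(X_i)$ is the Poisson kernel $K_k$ below. We define

$$K_k(\omega)=\frac{1-\rho_k^2}{|1-\rho_ke^{i\omega}|^2},\qquad I_k=\int\frac{K_k}{g}\,d\bar\omega,\qquad v_k=\frac1{nI_k},$$

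and

$$\mathcal P=\sup_{r\in\Theta}\ \sum_{k\ge1}\frac{\theta_k^2v_k}{\theta_k^2+v_k}.$$

Thus $\mathcal P$ is Pinsker's linear minimax risk when each $\theta_k$ is observed with variance $v_k$. With $a_k=\min(1,\lambda_k\Delta)$, we have

$$K_k(\omega)\asymp\frac{a_k}{a_k^2+\omega^2}.\tag{1}$$

### 2.2 Geometrical setting

Let $P_t=e^{t\mathcal L}$, with kernel $p_t$ relative to $\mu$. We use the following standard facts (Hörmander (1968), Grigor'yan (2009)).

Weyl's law states that $\#\{k:\lambda_k\le\lambda\}\sim w_{\mathcal M}\lambda^{d/2}$, where $w_{\mathcal M}$ is $(2\pi)^{-d}\operatorname{vol}(\mathcal M)$ times the volume of the unit ball of $\mathbb R^d$. In particular, $\lambda_k\asymp k^{2/d}$. For all $t>0$, $\lambda\ge\lambda_1$ and $x,y\in\mathcal M$,

$$p_t(x,y)\le C\max(1,t^{-d/2}),\qquad \mathbb E\big[\operatorname{dist}(x,B_t)^2\mid B_0=x\big]\le Ct,\tag{2}$$

$$\sum_{\lambda_k\le\lambda}\varphi_k(x)^2\le C\lambda^{d/2},\qquad\sum_{\lambda_k\le\lambda}|\operatorname{grad}\varphi_k(x)|^2\le C\lambda^{d/2+1}.\tag{3}$$

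We write $\|u\|_{-1}^2=\sum_{k\ge1}\langle u,\varphi_k\rangle^2/\lambda_k$, and we define

$$G(N)=\begin{cases}N^{1-2/d}&d\ge3,\\ \log(eN)&d=2,\\ 1&d=1,\end{cases}\qquad\quad \Psi(T)=\begin{cases}T^{-2s/(d-2)}&d\ge3,\\ e^{-\sqrt T}&d=2,\\ e^{-T}&d=1.\end{cases}$$

The quantity $G(N)$ is the size of the Green function at distance $N^{-1/d}$.

### 2.3 The estimator of interest

A *filter* is a real sequence $b=(b_0,\dots,b_{M(b)})$ with zero sum. Its transfer function is $\hat b(\omega)=\sum_lb_le^{il\omega}$. A *bank* is a finite family $\mathcal F$ of filters. Its length is $M=\max_{b\in\mathcal F} M(b)$ and its symbol is $W=\sum_{b\in\mathcal F}|\hat b|^2$. For $x,y\in\mathbb R^m$ with $m>M$, put

$$Q(x,y)=\sum_{b\in\mathcal F}\sum_{i=1}^{m-M}\Big(\sum_lb_lx_{i+l}\Big)\Big(\sum_lb_ly_{i+l}\Big).$$

Let $(\mathbf X,\mathbf Y)$ be a block of $m$ consecutive observations, and let $u(\mathbf X)$ be the vector of values of a function $u$ on this block. We define

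$$Z_k(y)=\frac{Q(\varphi_k(\mathbf X),y)}{D_k},\qquad D_k=(m-M)\int WK_k\,d\bar\omega .$$

The linear form $Z_k$ vanishes on constant vectors.

The bank depends on $k$ and on an accuracy parameter $\eta\in(0,1/4)$. We group the indices into bands $\{k:\lambda/2<\lambda_k\le\lambda\}$, with $\lambda=\lambda_1,2\lambda_1,4\lambda_1,\dots$. On each band we use the bank of Lemma 3.2 with $a=\min(1,\lambda\Delta)$.

Given a preliminary estimate $\tilde r$, a dimension $N$ and weights $q_k\in[0,1]$, the corrected estimate is

$$\hat r=\sum_{k=1}^Nq_k\Big(\langle\tilde r,\varphi_k\rangle+Z_k\big(\mathbf Y-\tilde r(\mathbf X)\big)\Big)\varphi_k.\tag{4}$$

Our estimator starts from zero and applies (4) on successive blocks, with $q_k=1$ and $N=1,2,4,\dots$. One further step with Pinsker's weights gives the exact constant. The block lengths are specified in Sections 5.4 and 5.5.

### 2.4 Assumptions

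**H1:** The errors are centred, Gaussian and independent of $(B_t)$.

**H2:** The function $g$ is positive on $(0,\pi]$. There are $A\ge1$ and $\gamma_0\in[0,1)$ such that, for $0<\omega\le\omega'\le\pi$,

1. $|\log g(\omega')-\log g(\omega)|\le A\log(\omega'/\omega)$,
2. $g(\omega')\le A(\omega'/\omega)^{\gamma_0}g(\omega)$.

**H3:** $0<\Delta\le1$ and $T\ge1$.

The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\mathcal M,f,s,L,A,\gamma_0$. A subscript indicates an additional dependence.

### 2.5 Comments

- The covariates are $\alpha$-mixing, with $\alpha(j)\le e^{-\lambda_1j\Delta}$. For fixed $\Delta$, they satisfy the mixing and joint density assumptions of Nefzi, Khardani and Yao. As $\Delta\to0$, the bound on the joint densities grows like $\Delta^{-d/2}$.
- Assumption **H2** covers white noise, stationary invertible ARMA and ARFIMA errors, fractional Gaussian noise of any Hurst index, and independent sums of these. Its second part is a quantitative form of the integrability of $1/g$. It does not restrict the size of $g$, which may vary with $n$ and $\Delta$.
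- Normality is used only in the lower bounds. The upper bounds hold for any centred errors that are independent of the path and have spectral density $g$.
- The estimator uses $f$, $g$, $s$ and $L$. We do not study adaptation to these quantities.

## 3. Auxiliary results

**Lemma 3.1.** *Let $u\in L^2(\mu)$ and $1\le\ell,m'\le m$, and put*

$$V_k=\sum_{i=1}^{m'}\big(\varphi_k(X_{i+\ell})-\varphi_k(X_i)\big)\big(u(X_{i+\ell})-u(X_i)\big).$$

*Let $\lambda\ge\lambda_1$, let $a=\min(1,\lambda\Delta)$, and let $\mathcal B$ be a set of indices $k\ge1$ with $\lambda_k\le\lambda$. Then*

$$\sum_{k\in\mathcal B}\operatorname{Var}V_k\le Cm\ell^2a^2E_{\mathcal B},\qquad E_{\mathcal B}=\frac{\lambda^{d/2}}a\|u\|^2+\frac1\Delta\sum_{k\in\mathcal B}\|u\varphi_k\|_{-1}^2.\tag{5}$$

*Moreover, for every $N\ge1$,*

$$\sum_{k=1}^N\|u\varphi_k\|_{-1}^2\le CG(N)\|u\|^2.\tag{6}$$

**Lemma 3.2.** *Assume **H2**. For $\eta\in(0,1/4)$ and $a\in(0,1]$, there is a bank of length $M\le C_\eta/a$ with $Wg\le1+\eta$ such that, whenever $a/2\le a_k\le a$,*

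$$\int WK_k\,d\bar\omega\ge(1-\eta)I_k,\qquad a\sum_{b\in\mathcal F}M(b)\|b\|_{\ell^1}^2\le C_\eta I_k.\tag{7}$$

**Lemma 3.3.** *Assume **H1** to **H3**, and let $m\Delta\ge C_\eta$ with $C_\eta$ large enough. For every deterministic $u\in L^2(\mu)$ and all $k,N\ge1$,*

$$\mathbb EZ_k(u(\mathbf X))=\langle u,\varphi_k\rangle,\qquad \mathbb EZ_k(\varepsilon)=0,\qquad \mathbb EZ_k(\varepsilon)^2\le\frac{1+C\eta}{mI_k},\tag{8}$$

*and*

$$\sum_{k=1}^N\operatorname{Var}Z_k(u(\mathbf X))\le C_\eta\Big(\frac Nm+\frac{G(N)}{m\Delta}\Big)\|u\|^2.\tag{9}$$

## 4. Asymptotic results

### 4.1 Rate of convergence in mean squared error

**Theorem 4.1.** *Under **H1** to **H3**,*

$$c\big(\mathcal P+n^{-2s/d}+\Psi(CT)\big)\ \le\ R\ \le\ C\big(\mathcal P+n^{-2s/d}+\Psi(cT)\big).$$

*Furthermore,*

$$\mathcal P\asymp\inf_{N\ge0}\Big\{(N+1)^{-2s/d}+\sum_{k=1}^Nv_k\Big\}.\tag{10}$$

For $d\ge3$ this determines $R$ up to a constant factor. For $d\le2$, the constants inside the exponential term are not matched. The terms $n^{-2s/d}$ and $\Psi$ come from the regions missed by the sample and by the path. Their dependence on $d$ parallels that of Brownian cover times (Dembo et al. (2003, 2004)).

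### 4.2 Exact asymptotic risk

**Theorem 4.2.** *Let $n\to\infty$, where $\Delta$ and $g$ may depend on $n$ and **H1** to **H3** hold with fixed $A,\gamma_0$. Suppose that $\mathcal P\to0$ and that $n^{-2s/d}+\Psi(\kappa T)=o(\mathcal P)$ for every $\kappa>0$. Then*

$$R=(1+o(1))\,\mathcal P .$$

### 4.3 The transition at 1/f noise

For fixed $\sigma>0$ and $\gamma>-1$, consider

$$g(\omega)=\sigma^2\Delta^{\gamma-1}(\Delta^2+\omega^2)^{-\gamma/2}.\tag{11}$$

This is the continuous-time spectrum $\sigma^2(1+\xi^2)^{-\gamma/2}$, restricted to $|\xi|\le\pi/\Delta$ and sampled at step $\Delta$. It satisfies **H2** uniformly in $\Delta$. The value $\gamma=0$ gives white noise and $\gamma=1$ gives $1/f$ noise. The value $\gamma=2$ gives, up to bounded factors, the spectrum of sampled Ornstein–Uhlenbeck errors. In this subsection, constants may depend on $\sigma$ and $\gamma$.

**Corollary 4.1.** *(Dense sampling) Assume **H1** and (11). Fix $T\ge2$ and let $n\to\infty$, with $\Delta=T/n$. If $\gamma<1$, then $\liminf R$ and $\limsup R$ are both, uniformly in $T$, of order*

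$$\begin{cases}T^{-2s/(2s+d-2\gamma)}&\text{if }\gamma<d/2,\\ (\log T)/T&\text{if }d=1,\ \gamma=1/2,\\ 1/T&\text{if }d=1,\ \gamma>1/2.\end{cases}$$

*If $\gamma\ge1$, both lie between $c\Psi(CT)$ and $C\Psi(cT)$.*

Thus, from $\gamma=1$ on, the rate is limited only by the part of the manifold that the path has not visited.

To state explicit constants, put, for $p>0$,

$$\Pi(p,z)=\frac1p\big((2s+p)L^2\big)^{\frac p{2s+p}}\Big(\frac{s\,d\,w_{\mathcal M}\,z}{s+p}\Big)^{\frac{2s}{2s+p}}.$$

**Corollary 4.2.** *(Finite sampling step) Assume **H1** and **H3**.*

1. *Let $g$ be given by (11) with $-1<\gamma<\min(1,d/2)$, and put $\Delta_*=T^{-2/(2s+d-2\gamma)}$. If $\Delta\ge\Delta_*$, then $R\asymp(T\Delta^{-\gamma})^{-2s/(2s+d)}$. If $T\to\infty$ and $\Delta/\Delta_*\to0$, then*
$$R\sim\Pi\Big(d-2\gamma,\ \frac{\sigma^2\cos(\pi\gamma/2)}T\Big).$$

2. *Let $g$ be given by (11) with $\gamma>1$, and let $d\ge3$. Then*
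$$R\asymp(T\Delta^{-\gamma})^{-\frac{2s}{2s+d}}+(T\Delta^{1-\gamma})^{-\frac{2s}{2s+d-2}}+n^{-\frac{2s}d}+T^{-\frac{2s}{d-2}}.$$

3. *Let $\Delta$ and $g$ be fixed, with $g$ satisfying **H2**. Then, as $n\to\infty$,*
$$R\sim\Pi\Big(d,\ \Big(n\int g^{-1}d\bar\omega\Big)^{-1}\Big).$$

For $s=2$, the last case gives the rate $n^{-4/(4+d)}$ of Nefzi, Khardani and Yao, here with its optimal constant.

**Remark 4.1.** *The weighting of frequencies is essential when $\gamma>1$. By (15) below, the errors contribute the variance $(1+O(1/T))\,n^{-1}\int gK_k\,d\bar\omega$ to the ordinary empirical coefficient $n^{-1}\sum_iY_i\varphi_k(X_i)$. For large $T$ this is at least $c/(T\lambda_k)$, whatever $\Delta$ is. By (10), any deterministic shrinkage of these coefficients has maximal risk at least of order $T^{-2s/(2s+d-2)}$ for $d\ge3$, $(\log T)/T$ for $d=2$, and $1/T$ for $d=1$.*

## 5. Proofs

Throughout, $\beta=2s/d$ and $\mathcal V(N)=\sum_{k=1}^Nv_k$. For $r\in\Theta$ we have $\sum_{k>N}\theta_k^2\le C(N+1)^{-\beta}$.

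### 5.1 Proof of Lemma 3.1

**Proof of (5).** Fix $k$. Write $\varphi=\varphi_k$, $\rho=\rho_k^\ell$, $P=P_{\ell\Delta}$ and $\xi_j=B_{j\ell\Delta}$. For a function $w$, put $\partial w=w(\xi_1)-w(\xi_0)$. Define

$$F=\partial\varphi\,\partial u,\qquad H(x)=\mathbb E(F\mid\xi_0=x)-\mathbb EF,\qquad U_k=\mathbb E\big[u(\xi_0)^2(\partial\varphi)^2\big].$$

The pair $(\xi_0,\xi_1)$ is exchangeable, so $\mathbb EF^2\le4U_k$. Since $F$ is symmetric in this pair, the covariance of $F$ with its shift by $j\ge1$ steps is $\langle H,P^{j-1}H\rangle\ge0$. A sum of $q$ consecutive shifts of $F$ therefore has variance at most

$$q\big(4U_k+2\langle H,(I-P)^{-1}H\rangle\big).\tag{12}$$

As in Kipnis and Varadhan (1986), we use the variational formula

$$\langle H,(I-P)^{-1}H\rangle=\sup_{w\perp1}\frac{\langle H,w\rangle^2}{\mathcal E(w)},\qquad\mathcal E(w)=\langle w,(I-P)w\rangle=\tfrac12\mathbb E(\partial w)^2.$$

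Let $w\perp1$. Using exchangeability twice, and then $P\varphi=\rho\varphi$, we get

$$\begin{aligned}\langle H,w\rangle&=\tfrac12\,\mathbb E\big[\partial u\,\partial\varphi\,(w(\xi_0)+w(\xi_1))\big]\\&=-\mathbb E\big[u(\xi_0)\,\partial\varphi\,(w(\xi_0)+w(\xi_1))\big]\\&=-\mathbb E\big[u(\xi_0)\,\partial\varphi\,\partial w\big]+2(1-\rho)\langle u\varphi,w\rangle.\end{aligned}$$

No increment of $u$ remains in the last line. The square of its first term is at most $2U_k\mathcal E(w)$. For the second term, the inequality $(1-e^{-x})^{-1}\le1+1/x$ gives

$$\langle u\varphi,w\rangle^2\le\Big(\|u\varphi\|^2+\frac{\|u\varphi\|_{-1}^2}{\ell\Delta}\Big)\mathcal E(w).$$

Jensen's inequality, conditionally on $\xi_0$, gives $(1-\rho)^2\|u\varphi\|^2\le U_k$. Also $1-\rho\le\ell a$. Hence

$$\langle H,(I-P)^{-1}H\rangle\le C\Big(U_k+\frac{\ell a^2}\Delta\|u\varphi\|_{-1}^2\Big).$$

Split $V_k$ according to the residue of $i$ modulo $\ell$. This gives at most $\ell$ sums, each with at most $2m/\ell$ terms. By (12) and the triangle inequality,

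$$\operatorname{Var}V_k\le Cm\ell\Big(U_k+\frac{\ell a^2}\Delta\|u\varphi_k\|_{-1}^2\Big).$$

By (3),

$$\sum_{k\in\mathcal B}(\varphi_k(y)-\varphi_k(x))^2\le C\lambda^{d/2}\min\big(1,\lambda\operatorname{dist}(x,y)^2\big).$$

With (2), this yields $\sum_{k\in\mathcal B}U_k\le C\lambda^{d/2}\ell a\|u\|^2$, and (5) follows.

**Proof of (6).** Since $\lambda_1>0$, we have $\|w\|_{-1}^2\le C\int_0^1\langle w,P_tw\rangle dt$ for every $w$. Put $t_0=1/\lambda_N$. The operator $P_t$ is positive semidefinite, so

$$\begin{aligned}\sum_{k=1}^N\langle u\varphi_k,P_t(u\varphi_k)\rangle&\le e\sum_{k\ge0}e^{-\lambda_kt_0}\langle u\varphi_k,P_t(u\varphi_k)\rangle\\&=e\iint u(x)u(y)\,p_{t_0}(x,y)\,p_t(x,y)\,d\mu(x)d\mu(y)\\&\le e\int u(x)^2p_{t+t_0}(x,x)\,d\mu(x).\end{aligned}$$

The last step uses $2|u(x)u(y)|\le u(x)^2+u(y)^2$ and the Chapman–Kolmogorov identity. Integrating the first bound of (2) over $t\in[0,1]$ gives (6). ∎

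### 5.2 Proof of Lemma 3.2

Put $h=1/g$. For $j\ge-2$, let $t_j=2^{-j}$ and $h_j=h(t_j/2)$. Let $\chi(x)=\cos(\frac\pi2\log_2x)$ on $[1/2,2]$, and $\chi=0$ elsewhere. Then $\sum_j\chi(\omega/t_j)^2=1$ on $(0,\pi]$. By **H2**, the functions

$$F_j(\omega)=\chi(\omega/t_j)\sqrt{h(\omega)/h_j},\qquad0\le\omega\le\pi,$$

are bounded by $C$ and are Lipschitz with constant $C/t_j$.

**Approximation of one scale.** Fix an integer $p>A$. We claim that for each $\zeta>0$ there are real even trigonometric polynomials $S_j$, of degree at most $C_\zeta/t_j$ and with coefficients of $\ell^1$ norm at most $C_\zeta$, such that

$$|S_j(\omega)-F_j(\omega)|\le C\zeta\min\big\{(\omega/t_j)^{2p},(t_j/\omega)^2\big\}.\tag{13}$$

For $j\ge4$, put $q=1/(2t_j)$ and

$$y(\omega)=1-\Big(\frac{\sin(q\omega/2)}{q\sin(\omega/2)}\Big)^2=\sum_{|l|<q}\frac{q-|l|}{q^2}(1-\cos l\omega).$$

The two expressions give the following properties:

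- $0\le y\le1$, $y\le(q\omega)^2/12$ and $1-y\le(\pi/q\omega)^2$;
- $y$ increases on $[0,\pi/q]$, and $y\ge1/2$ on $[\pi/q,\pi]$;
- $y\ge c$ and $y'\asymp q$ on $[1/(4q),1/q]$, which is the support of $F_j$.

It follows that $F_j=y^p(1-y)\Phi_j(y)$, where the functions $\Phi_j$ on $[0,1]$ are supported in $[c,1/12]$, uniformly bounded and uniformly Lipschitz. Replace $\Phi_j$ by a Bernstein polynomial within $\zeta$ of it. The degree and the coefficients of this polynomial are bounded by $C_\zeta$. The Fourier coefficients of $y$ have $\ell^1$ norm at most $2$, so the resulting $S_j$ has the required properties.

For $-2\le j\le3$, take $y=\sin^2(\omega/2)$ and write $F_j=y^p\Phi_j(y)$. The functions $\Phi_j$ are uniformly bounded and uniformly Hölder of order $1/2$, and the same approximation gives (13).

**The bank.** Since $S_j(0)=0$, the coefficients of $\sqrt{h_j}\,S_j$ form a filter after a shift of indices. Let $\kappa\in(0,1)$, and choose $J$ with $\kappa a/2<t_J\le\kappa a$. The bank consists of these filters for $-2\le j\le J$.

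By **H2**, $h_j\le Ch(\omega)(t_j/\omega)^A$ if $t_j>\omega$, and $h_j\le Ch(\omega)\,\omega/t_j$ otherwise. Hence (13) gives

$$\sum_jh_j(S_j-F_j)^2\le C\zeta^2h.$$

The sum $\sum_{j\le J}h_jF_j^2$ is at most $h$, and it equals $h$ on $[t_J,\pi]$. By the triangle inequality in $\ell^2$, for small $\zeta$,

$$(1-C\zeta)^2\,h\,\mathbf 1_{\{|\omega|\ge\kappa a\}}\le W\le(1+C\zeta)^2\,h.$$

Let $a/2\le a_k\le a$. By (1) and **H2**, we have $I_k\ge ch(a)$ and

$$\int_{|\omega|<\kappa a}hK_k\,d\bar\omega\le\frac{Ch(a)}a\int_0^{\kappa a}\Big(\frac a\omega\Big)^{\gamma_0}d\omega\le C\kappa^{1-\gamma_0}I_k.$$

Choosing $\zeta$ and $\kappa$ small in terms of $\eta$ gives the bounds on $M$ and $Wg$, and the first part of (7).

Finally, since $t_j\ge\kappa a/2$, (1) gives

$$\frac{ah_j}{t_j}\le C_\eta\int_{t_j/4}^{t_j/2}hK_k\,d\bar\omega.$$

These intervals do not overlap. Summing over $j$ proves the second part of (7). ∎

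### 5.3 Proof of Lemma 3.3

On every band, $a\ge c\Delta$. The condition on $m\Delta$ therefore ensures that $M\le\eta m$, and so $D_k\ge(1-\eta)^2mI_k$.

**Proof of (8).** By reversibility, $\mathbb E[\varphi_k(X_i)u(X_j)]=\rho_k^{|i-j|}\langle u,\varphi_k\rangle$. Thus $\mathbb EQ(\varphi_k(\mathbf X),u(\mathbf X))=D_k\langle u,\varphi_k\rangle$, which is the first identity. The second follows from **H1**.

For a deterministic vector $x$, put $z_b(\omega)=\sum_{j=1}^{m-M}(\sum_lb_lx_{j+l})e^{ij\omega}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\mathbb EQ(x,\varepsilon)^2=\int\Big|\sum_bz_b\hat b\Big|^2g\,d\bar\omega\le\int\sum_b|z_b|^2\,Wg\,d\bar\omega\le(1+\eta)Q(x,x).$$

Apply this conditionally on $\mathbf X$, with $x=\varphi_k(\mathbf X)$. We obtain $\mathbb EZ_k(\varepsilon)^2\le(1+\eta)/D_k$, which proves (8).

**Proof of (9).** A filter has zero sum, so

$$\Big(\sum_lb_lx_l\Big)\Big(\sum_lb_ly_l\Big)=-\sum_{l<l'}b_lb_{l'}(x_{l'}-x_l)(y_{l'}-y_l).$$

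Consequently $Q(\varphi_k(\mathbf X),u(\mathbf X))$ is a linear combination of time shifts of the sums $V_k$ of Lemma 3.1. The coefficients are the same for all $k$ in a band.

Let $\mathcal B$ be the intersection of a band with $\{1,\dots,N\}$. Minkowski's inequality, (5) and (7) give

$$\Big(\sum_{k\in\mathcal B}\operatorname{Var}Q(\varphi_k(\mathbf X),u(\mathbf X))\Big)^{1/2}\le C\sqrt{mE_{\mathcal B}}\;a\sum_bM(b)\|b\|_{\ell^1}^2\le C_\eta\sqrt{mE_{\mathcal B}}\,\min_{k\in\mathcal B}I_k.$$

Therefore $\sum_{k\in\mathcal B}\operatorname{Var}Z_k(u(\mathbf X))\le C_\eta E_{\mathcal B}/m$.

It remains to sum over the dyadic values $\lambda\le2\lambda_N$. By Weyl's law,

$$\sum_\lambda\frac{\lambda^{d/2}}a\le\sum_\lambda\Big(\lambda^{d/2}+\frac{\lambda^{d/2-1}}\Delta\Big)\le C\Big(N+\frac{G(N)}\Delta\Big).$$

The other part of $\sum_{\mathcal B}E_{\mathcal B}$ is bounded by (6). ∎

### 5.4 Proof of Theorem 4.1

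**The quantity $\mathcal P$.** The upper bound in (10) follows from $\theta^2v/(\theta^2+v)\le\min(\theta^2,v)$.

For the lower bound, let $N_*\ge0$ be the largest integer with $\lambda_{N_*}^s\mathcal V(N_*)\le L^2$. Taking $\theta_k^2=v_k$ for $k\le N_*$ gives $\mathcal P\ge\mathcal V(N_*)/2$. Taking $\theta_k^2=tv_k$ for $k\le N_*+1$, with $t=L^2/(\lambda_{N_*+1}^s\mathcal V(N_*+1))<1$, gives $\mathcal P\ge L^2\lambda_{N_*+1}^{-s}/2$. Hence $(N_*+1)^{-\beta}+\mathcal V(N_*)\le C\mathcal P$, which proves (10).

We also recall Pinsker's solution. Put

$$q_k=\big(1-(\lambda_k/\Lambda)^{s/2}\big)_+,\qquad\tau_k^2=\frac{v_kq_k}{1-q_k},$$

where $\Lambda$ solves $\sum_k\lambda_k^s\tau_k^2=L^2$. Then

$$\mathcal P=\sum_kv_kq_k=\sum_k\frac{\tau_k^2v_k}{\tau_k^2+v_k}=\sup_{r\in\Theta}\sum_k\big((1-q_k)^2\theta_k^2+q_k^2v_k\big).\tag{14}$$

Indeed, the two middle sums are equal and at most $\mathcal P$, while the last expression is at least $\mathcal P$. The last expression is also at most $\sum v_kq_k$, because its bias part is at most $L^2\Lambda^{-s}=\sum v_kq_k(1-q_k)$.

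**Upper bound.** Take $\eta=1/8$, and let $C_0$ and $C_1$ be large constants, chosen in this order. Call an integer $J\ge0$ *admissible* if

$$n\ge C_12^J\qquad\text{and}\qquad T\ge C_1\sum_{j=0}^JG(2^j).$$

For such a $J$, take successive blocks of lengths

$$m_j=\Big\lceil C_0\big(2^j+G(2^j)/\Delta\big)+n2^{j-J-2}\Big\rceil,\qquad j=0,\dots,J,$$

separated by gaps of $\lceil1/\Delta\rceil$ observations. They fit into the sample when $C_1$ is large enough.

Put $\hat r_{-1}=0$. Let $\hat r_j$ be given by (4) on block $j$, with $\tilde r=\hat r_{j-1}$, $N=2^j$ and all weights equal to one. With $u=r^\circ-\hat r_{j-1}$, we have for $1\le k\le2^j$

$$\langle\hat r_j,\varphi_k\rangle-\theta_k=\big(Z_k(u(\mathbf X))-\langle u,\varphi_k\rangle\big)+Z_k(\varepsilon).$$

Condition on all the errors and on the path up to the end of block $j-1$. This fixes $u$. By the Markov property and (2), the conditional law of the covariates in block $j$ is at most $C$ times their stationary law. So (9) bounds the sum over $k$ of the squares of the first term, up to a factor $C$. The second term is bounded by (8), without conditioning.

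Writing $e_j=\mathbb E\|\hat r_j-r^\circ\|^2$, we obtain

$$e_j\le\frac C{C_0}\,e_{j-1}+C2^{J-j}\mathcal V(2^J)+C2^{-\beta j},\qquad e_{-1}\le C.$$

Choose $C_0$ so large that Lemma 3.3 applies and $C/C_0\le2^{-\beta-2}$. Iteration gives

$$e_J\le C\big(\mathcal V(2^J)+2^{-\beta J}\big).$$

Take the largest admissible $J$ with $2^J\le N_*$. Then $\mathcal V(2^J)\le2\mathcal P$. The integer $J+1$ violates one of the three constraints, so

$$2^{-\beta J}\le C\big((N_*+1)^{-\beta}+n^{-\beta}+\Psi(cT)\big).$$

This proves the upper bound. If no such $J$ exists, then $\mathcal P+n^{-\beta}+\Psi(cT)$ is bounded below by a constant, and the estimator $0$ suffices.

**Lower bound from the noise.** Let $x_j=\varphi_k(X_j)$, let $\hat x(\omega)=\sum_{j=1}^nx_je^{ij\omega}$, and let $z=\rho_ke^{i\omega}$. Summing a geometric series gives

$$\mathbb E|\hat x|^2=nK_k-2\operatorname{Re}\frac{z(1-z^n)}{(1-z)^2}.$$

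Hence

$$\big|\mathbb E|\hat x|^2-nK_k\big|\le\frac{4K_k}{1-\rho_k^2}\le\frac CT\,nK_k.\tag{15}$$

Let $\Omega$ be the covariance matrix of the errors. By Parseval's identity,

$$x^\top\Omega^{-1}x=\sup_y\big(2x^\top y-y^\top\Omega y\big)\le\int\frac{|\hat x|^2}g\,d\bar\omega.$$

The Fisher information of the whole sample about $\theta_k$ is $\mathbb E\,x^\top\Omega^{-1}x$, which is thus at most $(1+C/T)/v_k$.

Let $\varpi$ be a prior density on finitely many coefficients, supported in $\Theta$, with $\sqrt\varpi$ Lipschitz. The other coefficients are set to zero. The van Trees inequality (Gill and Levit (1995)), applied to each coordinate, gives

$$R\ge\sum_k\Big(\frac{1+C/T}{v_k}+\mathcal I_k\Big)^{-1},\qquad\mathcal I_k=4\int(\partial_k\sqrt\varpi)^2.\tag{16}$$

Take the product, over the indices with $\tau_k>0$, of the densities $\tau_k^{-1}\cos^2(\pi\theta_k/2\tau_k)$ on $[-\tau_k,\tau_k]$. Then $\mathcal I_k=\pi^2/\tau_k^2$, and (14) gives $R\ge c\mathcal P$.

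**Lower bound from the gaps.** Fix a small $c_1>0$. For each $N\ge1$, there are $N$ disjoint geodesic balls of radius $\delta=c_1N^{-1/d}$.

Take a fixed nonzero smooth function with zero integral, supported in the unit ball of $\mathbb R^d$. Rescale it to ball $j$ in normal coordinates, divide it by the density of $\mu$ in these coordinates, and multiply it by $c\delta^s$. The resulting function $\psi_j$ has mean zero, and $\|\psi_j\|^2\asymp N^{-1-\beta}$.

For any signs and each fixed integer $q\ge0$, we have $\|\mathcal L^q\sum_j\pm\psi_j\|\le C_q\,c\,\delta^{s-2q}$. Interpolating between $q=0$ and an integer $q>s/2$ shows that $\sum_j\pm\psi_j\in\Theta$ if $c$ is small.

Choose the signs independently and uniformly. If ball $j$ contains no $X_i$, its sign remains uniform given the data. Therefore

$$R\ge cN^{-1-\beta}\sum_{j=1}^N\mathbb P(\text{ball }j\text{ contains no }X_i).\tag{17}$$

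With $N=2n$, at least half of the balls are empty, so $R\ge cn^{-\beta}$.

Next, fix a ball. There is a Lipschitz function $w$, vanishing on this ball, with

$$0\le w\le1,\qquad \|w\|^2\ge\tfrac12,\qquad \|\operatorname{grad}w\|^2\le C/G(N).$$

For $d\ge3$, let $w$ rise linearly with the distance to the centre between $\delta$ and $2\delta$. For $d=2$, let it rise logarithmically between $\delta$ and $2c_1$. For $d=1$, let it rise linearly between $\delta$ and $2c_1$.

Let $P_t^D$ be the semigroup killed on the ball. By positivity, and by Jensen's inequality for the spectral measure of $w$, the path avoids the ball up to time $T$ with probability

$$\langle1,P_T^D1\rangle\ge\langle w,P_T^Dw\rangle\ge\|w\|^2\exp\Big(-T\frac{\|\operatorname{grad}w\|^2}{\|w\|^2}\Big).$$

By (17), $R\ge cN^{-\beta}e^{-CT/G(N)}$. Take $N=\lceil T^{d/(d-2)}\rceil$ if $d\ge3$, $N=\lceil e^{\sqrt T}\rceil$ if $d=2$, and $N=1$ if $d=1$. In each case $R\ge c\Psi(CT)$. ∎

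### 5.5 Proof of Theorem 4.2

The assumptions imply $T\to\infty$. Fix $\eta\in(0,1/4)$.

**Upper bound.** Let $\tilde r$ be the estimator of Theorem 4.1, computed from the first $n'=\lfloor\eta n\rfloor$ observations. Replacing $n$ by $n'$ multiplies $\mathcal P$ by at most $n/n'$. Hence, for large $n$,

$$\sup_{r\in\Theta}\mathbb E\|\tilde r-r^\circ\|^2\le C_\eta\mathcal P.$$

After a gap of $\lceil1/\Delta\rceil$ observations, there remains a block of length $m\ge(1-2\eta)n$. Apply (4) on this block, with the weights $q_k$ of (14) and $N=\lceil(\eta\mathcal P)^{-1/\beta}\rceil$. The assumptions give $N/n\to0$ and $G(N)/T\to0$.

With $u=r^\circ-\tilde r$, the resulting estimate is

$$\hat r=\sum_{k=1}^Nq_k\big(\theta_k+Z_k(\varepsilon)\big)\varphi_k+\sum_{k=1}^Nq_k\big(Z_k(u(\mathbf X))-\langle u,\varphi_k\rangle\big)\varphi_k.$$

By (8) and (14), the first sum estimates $r^\circ$ with risk at most $(1+C\eta)\mathcal P+CN^{-\beta}$, and $N^{-\beta}\le\eta\mathcal P$. By (9) and the conditioning used in Section 5.4, the second sum has expected squared norm at most

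$$C_\eta\Big(\frac Nn+\frac{G(N)}T\Big)\mathcal P=o(\mathcal P).$$

The triangle inequality gives $\limsup R/\mathcal P\le1+C\eta$.

**Lower bound.** We follow the van Trees approach to Pinsker's bound of Belitser and Levit (1995). For the indices with $\tau_k>0$, put

$$\tilde\tau_k^2=\min\big(\tau_k^2,\ \eta^3L^2\lambda_k^{-s}\big),\qquad t_k=(1-2\eta)\tilde\tau_k^2.$$

Let $\phi$ be the density of independent centred Gaussian variables with variances $t_k$. Under $\phi$, the variable $S=L^{-2}\sum_k\lambda_k^s\theta_k^2$ has mean at most $1-2\eta$ and variance at most $2\eta^3$. So $S\le1-\eta$ with probability at least $1-2\eta$.

Choose a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,1-\eta]$ and to $0$ on $[1,\infty)$, with $|\vartheta'|\le2/\eta$. Let $\varpi$ be the density proportional to $\vartheta(S)^2\phi$. It is supported in $\Theta$, and differentiation gives

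$$\sqrt{\mathcal I_k}\le\frac1{\sqrt{1-2\eta}}\Big(\frac1{\sqrt{t_k}}+\frac{8\lambda_k^s\sqrt{t_k}}{\eta L^2}\Big)\le\frac{1+C\eta}{\tilde\tau_k}.$$

By (16),

$$R\ge(1-C\eta-o(1))\sum_k\frac{\tilde\tau_k^2v_k}{\tilde\tau_k^2+v_k}.$$

We compare this sum with (14). Since $\sum\lambda_k^s\tau_k^2=L^2$, at most $\eta^{-3}$ indices have $\tilde\tau_k\ne\tau_k$. Fix an integer $k_0$.

If such an index satisfies $k\le k_0$, then $\tilde\tau_k$ is bounded away from zero. Also $v_k\to0$, because $2\mathcal P\ge\min(v_k,L^2\lambda_k^{-s})$. Its term is therefore at least $(1-o(1))v_kq_k$.

For larger $k$, note that $q_j\ge q_k$ when $k/2\le j\le k$, and that $v_j\asymp v_k$ in this range by (1). Hence $v_kq_k\le C\mathcal P/k$. The modified indices above $k_0$ thus cost at most $C\eta^{-3}\mathcal P/k_0$.

Letting $n\to\infty$, then $k_0\to\infty$, and then $\eta\to0$ completes the proof. ∎

### 5.6 Proofs of Corollaries 4.1 and 4.2

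Put $\nu_k=\min(\lambda_k,1/\Delta)$. For the spectrum (11), formula (1) gives

$$\frac1{v_k}\asymp\frac T{\Delta^\gamma}\int_0^\pi\frac{a_k(\Delta^2+\omega^2)^{\gamma/2}}{a_k^2+\omega^2}\,d\omega\asymp\begin{cases}T\nu_k^\gamma&-1<\gamma<1,\\ T\nu_k\log\dfrac e{\nu_k\Delta}&\gamma=1,\\ T\nu_k\Delta^{1-\gamma}&\gamma>1.\end{cases}\tag{18}$$

If $\gamma<1$, then $v_k\ge c/n$ and $v_k\ge c/(T\lambda_k)$. By (10), it follows that $\mathcal P\ge cn^{-2s/(2s+d)}$ and $\mathcal P\ge c/T$. When $d\ge3$, we also get $\mathcal P\ge cT^{-2s/(2s+d-2)}$. So for $\gamma<1$ we have $R\asymp\mathcal P$, and Theorem 4.2 applies whenever $\mathcal P\to0$.

**Proof of Corollary 4.1.** The indices $k>N$ contribute at most $CN^{-\beta}$ to $\mathcal P$, uniformly in $\Delta$. It is therefore enough to let $\Delta\to0$ in (18) for each fixed $k$.

If $\gamma\ge1$, then $v_k\to0$. Hence $\mathcal P\to0$, and only the term $\Psi$ remains in Theorem 4.1.

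If $\gamma<1$, then $v_k\asymp k^{-2\gamma/d}/T$ for small $\Delta$. In the three cases of the statement, $T\mathcal V(N)$ is of order $N^{1-2\gamma/d}$, $\log(eN)$ and $1$. The rates follow from (10). ∎

**Proof of Corollary 4.2.** In case 1, (18) gives $\mathcal V(N)\asymp N^{1-2\gamma/d}/T$ for $N\le\Delta^{-d/2}$, and $\mathcal V(N)\asymp N\Delta^\gamma/T$ for larger $N$. If $\Delta\ge\Delta_*$, the two terms of (10) balance in the second range, which gives the stated rate.

In case 2, (18) gives

$$\mathcal V(N)\asymp\frac{\Delta^{\gamma-1}N^{1-2/d}+\Delta^\gamma N}T,$$

and the result follows from Theorem 4.1.

For the constant in case 1, let $\lambda_k\to\infty$ with $\lambda_k\Delta\to0$. The substitution $\omega=\lambda_k\Delta x$ and dominated convergence give

$$\frac1{v_k}\sim\frac{T\lambda_k^\gamma}{\sigma^2}\int_{\mathbb R}\frac{|x|^\gamma\,dx}{\pi(1+x^2)}=\frac{T\lambda_k^\gamma}{\sigma^2\cos(\pi\gamma/2)}.$$

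Thus $v_k\sim z\lambda_k^{-\gamma}$, with $z=\sigma^2\cos(\pi\gamma/2)/T$. Put $p=d-2\gamma>0$. When $\Lambda\to\infty$ and $\Lambda\Delta\to0$, Weyl's law gives

$$\sum_k\lambda_k^s\tau_k^2\sim\frac{s\,d\,w_{\mathcal M}\,z}{(s+p)(2s+p)}\,\Lambda^{s+p/2},\qquad\sum_kv_kq_k\sim\frac{s\,d\,w_{\mathcal M}\,z}{p(s+p)}\,\Lambda^{p/2}.$$

The first sum is increasing in $\Lambda$. It equals $L^2$ at a value $\Lambda\asymp1/\Delta_*$, for which $\Lambda\Delta\to0$. Eliminating $\Lambda$ and using (14) gives $\mathcal P\sim\Pi(p,z)$, and Theorem 4.2 concludes.

In case 3, $K_k\to1$ uniformly as $k\to\infty$, so $I_k\to\int g^{-1}d\bar\omega$. The same computation applies with $p=d$ and $z=(n\int g^{-1}d\bar\omega)^{-1}$, and no condition on $\Lambda\Delta$ is needed. Since $T\asymp n$, the assumptions of Theorem 4.2 hold. ∎

## References

Bae, E. and Polonik, W. (2026), 'Kernel smoothing on manifolds', arXiv:2601.16777.

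Belitser, E. and Levit, B. (1995), 'On minimax filtering over ellipsoids', *Mathematical Methods of Statistics* **4**, 259–273.

Bosq, D. (1997), 'Parametric rates of nonparametric estimators and predictors for continuous time processes', *Annals of Statistics* **25**, 982–1000.

Caron Parte, E., Dedecker, J. and Michel, B. (2026), 'Choosing the penalty in nonparametric regression: short and long-range dependence', arXiv:2609.29231.

Dalalyan, A. and Reiss, M. (2007), 'Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case', *Probability Theory and Related Fields* **137**, 25–47.

Dembo, A., Peres, Y. and Rosen, J. (2003), 'Brownian motion on compact manifolds: cover time and late points', *Electronic Journal of Probability* **8**.

Dembo, A., Peres, Y., Rosen, J. and Zeitouni, O. (2004), 'Cover times for Brownian motion and random walks in two dimensions', *Annals of Mathematics* **160**, 433–464.

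Efromovich, S. (1999), 'How to overcome the curse of long-memory errors', *IEEE Transactions on Information Theory* **45**, 1735–1741.

Gill, R. D. and Levit, B. Y. (1995), 'Applications of the van Trees inequality: a Bayesian Cramér–Rao bound', *Bernoulli* **1**, 59–79.

Grigor'yan, A. (2009), *Heat Kernel and Analysis on Manifolds*, American Mathematical Society and International Press.

Hall, P. and Hart, J. D. (1990), 'Nonparametric regression with long-range dependence', *Stochastic Processes and their Applications* **36**, 339–351.

Hannan, E. J. (1963), Regression for time series, *in* M. Rosenblatt, ed., 'Time Series Analysis', Wiley, pp. 17–37.

Hörmander, L. (1968), 'The spectral function of an elliptic operator', *Acta Mathematica* **121**, 193–218.

Kipnis, C. and Varadhan, S. R. S. (1986), 'Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions', *Communications in Mathematical Physics* **104**, 1–19.

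Krieg, D. (2019), 'Optimal Monte Carlo methods for $L^2$-approximation', *Constructive Approximation* **49**, 385–403.

Kulik, R. and Raimondo, M. (2009), 'Wavelet regression in random design with heteroscedastic dependent errors', *Annals of Statistics* **37**, 3396–3430.

McErlean, J. and Wu, H.-T. (2026), 'Functional estimation of manifold-valued diffusion processes', arXiv:2603.20945.

Mielniczuk, J. and Wu, W. B. (2004), 'On random-design model with dependent errors', *Statistica Sinica* **14**, 1105–1126.

Monelli, M., Patanchon, G. and Anand, A. (2026), 'Efficient GLS map-making and assessment of $1/f$ noise impact for future CMB satellite missions', arXiv:2610.39581.

Nefzi, W., Khardani, S. and Yao, A.-F. (preprint), 'Nonparametric regression on Riemannian manifold under α-mixing process'.

Pelletier, B. (2006), 'Non-parametric regression estimation on closed Riemannian manifolds', *Journal of Nonparametric Statistics* **18**, 57–67.

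Pinsker, M. S. (1980), 'Optimal filtering of square-integrable signals in Gaussian noise', *Problems of Information Transmission* **16**, 120–133.

Tegmark, M. (1997), 'CMB mapping experiments: a designer's guide', *Physical Review D* **56**, 4514–4529.

Wang, Y. (1996), 'Function estimation via wavelet shrinkage for long-memory data', *Annals of Statistics* **24**, 466–484.

Xiao, Z., Linton, O. B., Carroll, R. J. and Mammen, E. (2003), 'More efficient local polynomial estimation in nonparametric regression with autocorrelated errors', *Journal of the American Statistical Association* **98**, 980–992.

Yang, Y. (2001), 'Nonparametric regression with dependent errors', *Bernoulli* **7**, 633–655.
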